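\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\vA}{{\boldsymbol A}}
\newcommand{\vG}{{\boldsymbol G}}
\newcommand{\vH}{{\boldsymbol H}}
\newcommand{\vI}{{\boldsymbol I}}
\newcommand{\vM}{{\boldsymbol M}}
\newcommand{\vS}{{\boldsymbol S}}
\newcommand{\vX}{{\boldsymbol X}}
\newcommand{\vg}{{\boldsymbol g}}
\newcommand{\vh}{{\boldsymbol h}}
\newcommand{\vp}{{\boldsymbol p}}
\newcommand{\vq}{{\boldsymbol q}}
\newcommand{\vr}{{\boldsymbol r}}
\newcommand{\vu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\vx}{{\boldsymbol x}}
\newcommand{\vz}{{\boldsymbol z}}
\newcommand{\vzero}{{\boldsymbol 0}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Solving Complex Quadratic Systems\\ by Wirtinger Flow: A Short Proof}
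\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of $\vx\in\mathbb{C}^n$ from $m$ values
$y_i=\vx^*\vA_i\vx$, where the $\vA_i$ are complex sub-Gaussian matrices.
For rotation-invariant ensembles, Huang, Gupta and Dokmani\'c proved that
spectrally initialized Wirtinger flow converges linearly once $m>Cn$, except
with probability exponentially small in $m$. We give a short, self-contained
proof of their theorem. Its probabilistic part averages a multilinear form
over a product of balls and needs no covering argument. Its deterministic
part writes the expected gradient exactly as a positive definite matrix times
the error, after which one triangle inequality gives the regularity
condition. The proof covers every radius of convergence below $\|\vx\|_2$,
admits larger step sizes than the original, and does not use rotation
invariance.
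\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{Q}{uadratic} measurements arise when an instrument records
intensities, correlations or powers. In phase retrieval each measurement is a
quadratic form of rank one, whereas distance geometry and power system state
estimation lead to forms of higher rank. As a model for the latter problems,
Huang, Gupta and Dokmani\'c \cite{HGD} studied the system
\begin{align}
\label{eq:system}
y_i=\vx^*\vA_i\vx,\qquad i=1,\ldots,m,
\end{align}
with an unknown $\vx\in\mathbb{C}^n\setminus\{\vzero\}$ and full-rank random
matrices $\vA_i\in\mathbb{C}^{n\times n}$. Their main result
\cite[Theorem 1]{HGD} makes two assertions, each valid with probability
$1-\kappa e^{-cm}$ when $m>Cn$. The least-squares loss satisfies a regularity
condition near $\vx$, and Wirtinger flow (WF) started from a spectral
estimate converges linearly to $\vx$ up to a phase.

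We prove both assertions from two observations.
\begin{enumerate}
\item The value of a multilinear form at the center of a product of balls is
its mean over that set. By Jensen's inequality, the exponential of its
maximum is therefore bounded by a single integral, whose expectation can be
estimated pointwise.
\item If the phase of $\vx$ is aligned with $\vz$, then
\begin{align}
\label{eq:identity_intro}
(\vz\vz^*-\vx\vx^*)\vz=\big(|\vx^*\vz|\,\vI+\vz\vz^*\big)(\vz-\vx).
\end{align}
The left side is a quarter of the expected gradient. The matrix on the right
has eigenvalues $|\vx^*\vz|$ and $|\vx^*\vz|+\|\vz\|_2^2$, so it controls the
direction and the length of the gradient together.
\end{enumerate}
No result from the literature is needed beyond elementary linear algebra,
Fubini's theorem and the inequalities of Jensen and Markov.

\subsection{Prior art}

The proof in \cite{HGD} rotates a pair of test vectors into the first two
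coordinates and splits the resulting random matrix into five pieces. It
treats these with Bernstein's inequality and obtains a uniform bound from two
successive net arguments. It then expands and bounds the correlation of the
gradient with the error, does the same for the norm of the gradient, and
solves for parameters compatible with both estimates. Our first observation
replaces the probabilistic steps and our second replaces the deterministic
ones.

The shortest other route that we know goes through low-rank matrix sensing.
One proves a restricted isometry property by covering the low-rank matrices
\cite{CandesPlan} and polarizes it to control inner products. One then proves
separate curvature and smoothness estimates \cite{ZhengLafferty,Tu}, or, for
real signals, bounds the Hessian on both sides and integrates it along a
segment \cite[Theorem 3]{ChiLuChen}. For complex signals the Hessian at $\vx$
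is singular along the circle of solutions, so the second option needs a
further device. For real matrix factors with an orthogonal symmetry, Cui and
Xu \cite{CuiXu} recently built one from the optimality condition for the
alignment: an auxiliary penalty that restores local strong convexity.
Identity \eqref{eq:identity_intro} uses the same kind of optimality
condition, but requires no Hessian, penalty or isometry property, and it is
exact at every distance from $\vx$. Among related results, Yonel and Yazici
\cite{YonelYazici} analyze complex WF through the lifted measurement
operator, as we do in \eqref{eq:lifted}. Thaker et al.\ \cite{Thaker} study
the global landscape for Hermitian Gaussian matrices, and Chen et al.\
\cite{ChenNgLiu} treat real Gaussian systems with structured signals.

Several ideas below are borrowed. WF, the regularity condition and the
passage from it to linear convergence are due to Cand\`es et al.\ \cite{CLS}.
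Spectral initialization for phase retrieval comes from \cite{NJS}, and our
proof of Lemma~\ref{lem:init} condenses the one in \cite{HGD}.
Lemma~\ref{lem:conc} is a version of \cite[Lemma 3]{HGD} with a different
proof. That proof is an elementary instance of the PAC-Bayesian smoothing of
multilinear forms used in \cite{CatoniGiulini,Zhivotovskiy,AdenAli}; with
uniform measures, the entropy inequality of those works reduces to an
inclusion of sets. Comparing a gradient in norm with a multiple of the error,
as in \eqref{eq:ball}, is also an established technique
\cite{Soltanolkotabi,NBIHT}, and the constants it produces have the form
familiar from convex optimization \cite{Nesterov}.

\subsection{Paper outline}

Section~\ref{sec:formulation} describes the model and the algorithm and
states two lemmas. Section~\ref{sec:convergence} proves the theorem and
compares its parameters with those of \cite{HGD}. The Appendix proves both
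lemmas in full.

\section{Problem formulation}
\label{sec:formulation}

\subsection{Sub-Gaussian measurement model}

We write $j$ for the imaginary unit, $\|\cdot\|$ for the spectral norm, and
$\langle\vu,\bv\rangle=\vu^*\bv$. Collect the real and imaginary parts of the
entries of $\vA_i$ in $\vr_i\in\mathbb{R}^{2n^2}$. We assume throughout that
the $\vr_i$ are independent and that, for some $K\geq1$,
\begin{align}
\label{eq:model}
\E\,\vr_i\vr_i^T=\vI,\qquad
\E\,e^{(\vg^T\vr_i)^2/K^2}\leq2\ \text{ if }\|\vg\|_2\leq1.
\end{align}
The rotation-invariant model of \cite{HGD} satisfies \eqref{eq:model}. Its
coordinates have second moment one, and mixed second moments vanish because
changing the sign of one coordinate preserves the law. The second condition
says that $\vr_i$ is a sub-Gaussian vector
\cite[Lemma 5.5 and Definition 5.22]{Vershynin}. Our constants depend on the
law only through $K$; those of \cite{HGD} depend on it through the
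corresponding subexponential norms.

The loss and its Wirtinger gradient are
\begin{align}
f(\vz)&=\frac1m\sum_{i=1}^m|e_i|^2,\qquad e_i=\vz^*\vA_i\vz-y_i,\\
\label{eq:gradient}
\nabla f(\vz)&=\frac1m\sum_{i=1}^m
\big(\overline{e}_i\vA_i+e_i\vA_i^*\big)\vz,
\end{align}
and WF with step size $\eta>0$ is the iteration
\begin{align}
\label{eq:wf}
\vz^{(t+1)}=\vz^{(t)}-\eta\nabla f\big(\vz^{(t)}\big).
\end{align}
The data do not determine the phase of $\vx$, so errors are measured by
\begin{align}
\label{eq:dist}
\begin{split}
\dist^2(\vz,\vx)&=\min_\phi\|\vz-\vx e^{j\phi}\|_2^2\\
&=\|\vz\|_2^2+\|\vx\|_2^2-2|\vx^*\vz|.
\end{split}
\end{align}
A minimizing phase $\phi_{\min}$ satisfies
$(\vx e^{j\phi_{\min}})^*\vz=|\vx^*\vz|$.

\subsection{Spectral initialization}

The initializer of \cite{HGD} is $\vz^{(0)}=\tau\bv_0$, where $\bv_0$ is a
leading right or left unit singular vector of $\vS$ and
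\begin{align}
\label{eq:initializer}
\vS=\frac1m\sum_{i=1}^m\overline{y}_i\vA_i,\qquad
\tau=\Big(\frac1{2m}\sum_{i=1}^m|y_i|^2\Big)^{1/4}.
\end{align}
If $\|\vx\|_2$ is known it may be used in place of $\tau$. Our statements
apply to all of these variants.

Both stages of the algorithm are governed by the linear map
\begin{align}
\label{eq:G}
\vG(\vX)=\frac1m\sum_{i=1}^m\tr(\vA_i^*\vX)\,\vA_i-2\vX.
\end{align}
Indeed, put $\vM=\vz\vz^*-\vx\vx^*$. Then
$\overline{y}_i=\tr(\vA_i^*\vx\vx^*)$ and $\overline{e}_i=\tr(\vA_i^*\vM)$,
so that
\begin{align}
\label{eq:S}
\vS&=2\vx\vx^*+\vG(\vx\vx^*),\\
\label{eq:lifted}
\nabla f(\vz)&=4\vM\vz+\big(\vG(\vM)+\vG(\vM)^*\big)\vz.
\end{align}
By \eqref{eq:model}, $\E[\overline{A}_{i,kl}A_{i,k'l'}]$ is $2$ if
$(k,l)=(k',l')$ and $0$ otherwise, so $\E\,\vG(\vX)=\vzero$. The only
probabilistic estimate we need is that $\vG$ is small on matrices of rank
one.

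\begin{lemma}
\label{lem:conc}
Let $0<\nu\leq1$ and $C(\nu)=12\,(64K^2/\nu)^2$. If $m\geq C(\nu)n$, then
with probability at least $1-e^{-6m/C(\nu)}$,
\begin{align}
\label{eq:event}
\|\vG(\vq\vp^*)\|\leq\nu\|\vp\|_2\|\vq\|_2
\quad\text{for all }\vp,\vq\in\mathbb{C}^n.
\end{align}
\end{lemma}

The accuracy of the initializer is a deterministic consequence.

\begin{lemma}
\label{lem:init}
If \eqref{eq:event} holds with $\nu\leq1$, then for every $\vx\neq\vzero$,
\begin{align}
\dist^2\big(\vz^{(0)},\vx\big)\leq4\nu\|\vx\|_2^2.
\end{align}
\end{lemma}

\section{Convergence analysis}
\label{sec:convergence}

Let $E(\rho)=\{\vz:\dist(\vz,\vx)\leq\rho\|\vx\|_2\}$. As in \cite{CLS,HGD},
the regularity condition $RC(\alpha,\beta,\rho)$ requires that for every
$\vz\in E(\rho)$ the error $\vh=\vz-\vx e^{j\phi_{\min}}$ satisfy
\begin{align}
\label{eq:rc}
\re\langle\nabla f(\vz),\vh\rangle\geq
\frac1\alpha\|\vh\|_2^2+\frac1\beta\|\nabla f(\vz)\|_2^2.
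\end{align}
After completing the square, \eqref{eq:rc} says that $\nabla f(\vz)$ lies in
a ball centered at $\frac\beta2\vh$. We verify it in that form.

\subsection{Establishing regularity and convergence}

For $\rho,\nu\in(0,1)$ put $L=(1+\rho)(2+\rho)$ and
\begin{align}
\label{eq:lambdas}
\lambda=4(1-\rho)-2\nu L,\qquad\Lambda=4L+2\nu L.
\end{align}
Since $L<6$, we have $\lambda>0$ whenever $\nu\leq(1-\rho)/3$. The following
theorem thus applies to every $\rho\in(0,1)$. It contains
\cite[Theorem 1]{HGD}.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:model}. Let $\rho,\nu\in(0,1)$ be such that $\lambda>0$, and
let $C=C(\nu_0)$ with $\nu_0=\min\{\nu,\rho^2/4\}$. If $m\geq Cn$, then with
probability at least $1-e^{-6m/C}$ the following hold for all
$\vx\neq\vzero$ simultaneously.
\begin{enumerate}
\item The loss satisfies $RC(\alpha,\beta,\rho)$ with
\begin{align}
\label{eq:alphabeta}
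\alpha=\frac{\lambda+\Lambda}{\lambda\Lambda\|\vx\|_2^2},\qquad
\beta=(\lambda+\Lambda)\|\vx\|_2^2.
\end{align}
\item For every $0<\eta\leq2/\beta$ and $t\geq0$, the iterates \eqref{eq:wf}
started from the spectral initializer obey
\begin{align}
\label{eq:rate}
\dist^2\big(\vz^{(t)},\vx\big)\leq
\Big(1-\frac{2\eta}\alpha\Big)^t\rho^2\|\vx\|_2^2.
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:conc}, with the stated probability \eqref{eq:event} holds
for $\nu_0$, and hence for $\nu$. We work on this event, which does not
involve $\vx$. Multiplying $\vx$ and $\vz$ by $\gamma>0$ multiplies
$\vz^{(0)}$ by $\gamma$ and the gradient by $\gamma^3$, so we may take
$\|\vx\|_2=1$.

\smallskip
\noindent{\bfseries Part 1}: The regularity condition.

Fix $\vz\in E(\rho)$ and replace $\vx$ by $\vx e^{j\phi_{\min}}$, which does
not change $f$. Now $\vh=\vz-\vx$ has norm at most $\rho$, the number
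$\vx^*\vz$ is real, and
\begin{align}
\label{eq:M}
\vM=\vh\vx^*+\vz\vh^*.
\end{align}
We insert \eqref{eq:M} in the two terms of \eqref{eq:lifted}. For the first,
$\vh^*\vz=\|\vz\|_2^2-\vx^*\vz$ is real and so equals $\vz^*\vh$. Therefore
\begin{align}
\label{eq:identity}
4\vM\vz=\vH\vh,\qquad\vH=4\big((\vx^*\vz)\vI+\vz\vz^*\big).
\end{align}
Because $|\vx^*\vz-1|\leq\rho$ and $\|\vz\|_2\leq1+\rho$, the eigenvalues of
the Hermitian matrix $\vH$ lie in
$[4(1-\rho),4L]=[\lambda+2\nu L,\Lambda-2\nu L]$. That is,
\begin{align}
\label{eq:spectrum}
\Big\|\vH-\frac{\Lambda+\lambda}2\vI\Big\|\leq\frac{\Lambda-\lambda}2-2\nu L.
\end{align}
By \eqref{eq:event} and \eqref{eq:M}, the second term of \eqref{eq:lifted}
has norm at most
\begin{align}
\label{eq:error}
\begin{split}
2\|\vG(\vM)\|\,\|\vz\|_2&\leq2\nu\|\vh\|_2(1+\|\vz\|_2)\|\vz\|_2\\
&\leq2\nu L\|\vh\|_2.
\end{split}
\end{align}
The triangle inequality now gives
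\begin{align}
\label{eq:ball}
\Big\|\nabla f(\vz)-\frac{\Lambda+\lambda}2\vh\Big\|_2
\leq\frac{\Lambda-\lambda}2\|\vh\|_2.
\end{align}
Squaring both sides, we obtain
\[
(\lambda+\Lambda)\re\langle\nabla f(\vz),\vh\rangle\geq
\lambda\Lambda\|\vh\|_2^2+\|\nabla f(\vz)\|_2^2,
\]
which is \eqref{eq:rc} with the parameters \eqref{eq:alphabeta}.

\smallskip
\noindent{\bfseries Part 2}: Convergence from the spectral initializer.

For $\vz\in E(\rho)$ and $0<\eta\leq2/\beta$, expanding the square and using
\eqref{eq:rc} yields
\begin{align*}
&\dist^2\big(\vz-\eta\nabla f(\vz),\vx\big)
\leq\|\vh-\eta\nabla f(\vz)\|_2^2\\
&\qquad\leq\Big(1-\frac{2\eta}\alpha\Big)\|\vh\|_2^2
-\eta\Big(\frac2\beta-\eta\Big)\|\nabla f(\vz)\|_2^2\\
&\qquad\leq\Big(1-\frac{2\eta}\alpha\Big)\dist^2(\vz,\vx).
\end{align*}
The factor lies in $[0,1)$, since
$\alpha\beta=(\lambda+\Lambda)^2/(\lambda\Lambda)\geq4$. In particular a WF
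step maps $E(\rho)$ into itself. Lemma~\ref{lem:init} with
$\nu_0\leq\rho^2/4$ places $\vz^{(0)}$ in $E(\rho)$, and \eqref{eq:rate}
follows by induction.
\end{proof}

\subsection{Choosing the parameters}

The shorter argument loses none of the parameter choices of \cite{HGD}. Take
$\|\vx\|_2=1$. Inequality \eqref{eq:ball} implies
\[
\re\langle\nabla f(\vz),\vh\rangle\geq\lambda\|\vh\|_2^2,\qquad
\|\nabla f(\vz)\|_2^2\leq\Lambda^2\|\vh\|_2^2.
\]
These are the two estimates from which \cite{HGD} selects $\alpha$ and
$\beta$, with the same constants: in the notation used there,
$\lambda=c_1(\nu,\rho)$ and $\Lambda^2=c_2(\nu,\rho)$. Part 2 uses $\alpha$
and $\beta$ only through \eqref{eq:rc} and $\alpha\beta\geq4$, so both
conclusions hold for every pair admitted there.

Using \eqref{eq:ball} directly gives better values. For $\nu=0.01$ and
$\rho=0.2$, the worked example of \cite{HGD} has $\alpha=2/3$ and $\beta=80$.
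Its largest step is $0.025$, with contraction factor $0.925$ in
\eqref{eq:rate}. For the same $\nu$ and $\rho$ we have $\lambda=3.1472$,
$\Lambda=10.6128$ and $\beta=13.76$. The largest step then exceeds $0.145$,
and its contraction factor is
$(\Lambda-\lambda)^2/(\Lambda+\lambda)^2<0.3$. This range includes the step
$0.1$ used in the simulations of \cite{HGD}.

The range $\rho<1$ cannot be enlarged. The origin is a stationary point at
distance $\|\vx\|_2$ from $\vx$, so $RC(\alpha,\beta,1)$ fails for all
$\alpha,\beta>0$.

\section{Conclusion}

The recovery guarantee of \cite{HGD} follows from the single event
\eqref{eq:event} and the factorization \eqref{eq:identity}. The event is
established by averaging and needs only the conditions \eqref{eq:model}, so
the theorem also covers ensembles without rotation invariance, such as
matrices with independent entries uniform on $\{\pm1\pm j\}$. We have not
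optimized the constant $C$, and the proof does not explain the threshold near
$m=4n$ observed numerically in \cite{HGD}.

\appendices

\section{Proofs for the sub-Gaussian measurement model}

\subsection{Proof of Lemma \ref{lem:conc}}

\begin{proof}
Put $s=\nu/(64K^2)\leq1$, so that $C(\nu)=12/s^2$. For
$w=(\vp,\vq,\vu,\bv)\in(\mathbb{C}^n)^4$ define
\begin{align*}
Y_i&=\frac1{32K^2}\re\big(\overline{\vq^*\vA_i\vp}\cdot\vu^*\vA_i\bv\big),\\
\Phi(w)&=\sum_{i=1}^m(Y_i-\E Y_i)
=\frac m{32K^2}\re\big(\vu^*\vG(\vq\vp^*)\bv\big).
\end{align*}
The last equality follows from \eqref{eq:G} and $\E\,\vG(\vq\vp^*)=\vzero$.
Let $B\subset\mathbb{R}^{8n}$ be the product of four closed unit balls of
$\mathbb{C}^n$. Then \eqref{eq:event} fails exactly when $\max_B\Phi>2ms$.

\paragraph{A fixed point}
Fix $w\in2B$ and define real variables $\xi_k$ by
\[
\xi_1+j\xi_2=\frac{\vq^*\vA_i\vp}{4K},\qquad
\xi_3+j\xi_4=\frac{\vu^*\vA_i\bv}{4K}.
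\]
The matrices $\vq\vp^*$ and $\vu\bv^*$ have Frobenius norm at most $4$, so
each $\xi_k$ has the form $\vg^T\vr_i/K$ with $\|\vg\|_2\leq1$. Since
$|Y_i|=\frac12|\xi_1\xi_3+\xi_2\xi_4|\leq\frac14\sum_k\xi_k^2$, convexity and
\eqref{eq:model} give $\E\,e^{|Y_i|}\leq2$. The exponential series shows that
$e^{sy}\leq1+sy+s^2(e^{|y|}-1)$ for real $y$, whence
\[
\E\,e^{sY_i}\leq1+s\,\E Y_i+s^2\leq e^{s\E Y_i+s^2}.
\]
By independence,
\begin{align}
\label{eq:mgf}
\E\,e^{s\Phi(w)}\leq e^{ms^2}\qquad\text{for every }w\in2B.
\end{align}

\paragraph{Averaging}
The function $\Phi$ is real-linear in each of its four arguments. Integrating
over one ball at a time shows that its mean over $w+B$ is $\Phi(w)$. If
$w\in B$ then $w+B\subset2B$, and Jensen's inequality gives
\[
e^{s\Phi(w)}\leq\frac1{\vol B}\int_{w+B}e^{s\Phi}
\leq\frac1{\vol B}\int_{2B}e^{s\Phi}.
\]
The right side does not depend on $w$, so it bounds $e^{s\max_B\Phi}$. By
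Fubini's theorem and \eqref{eq:mgf}, its expectation is at most
$2^{8n}e^{ms^2}$. Markov's inequality then yields
\[
\Pr\Big(\max_B\Phi>2ms\Big)\leq2^{8n}e^{-ms^2}\leq e^{-ms^2/2},
\]
because $8n\ln2<6n\leq ms^2/2$. Finally, $ms^2/2=6m/C(\nu)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:init}}

\begin{proof}
Scale so that $\|\vx\|_2=1$. By \eqref{eq:S} and \eqref{eq:event},
$\|\vS-2\vx\vx^*\|\leq\nu$. Hence the real number
$\vx^*\vS\vx=\frac1m\sum_i|y_i|^2$ is within $\nu$ of $2$, and either choice
of $\tau$ satisfies $|\tau-1|\leq|\tau^4-1|\leq\nu/2$. For a leading right
singular vector $\bv_0$,
\[
2-\nu\leq\vx^*\vS\vx\leq\|\vS\|=\|\vS\bv_0\|_2\leq2|\vx^*\bv_0|+\nu.
\]
For a left singular vector the same chain holds with $\vS^*$ in place of
$\vS$. In both cases $1-|\vx^*\bv_0|\leq\nu$, and \eqref{eq:dist} gives
\begin{align*}
\dist^2(\tau\bv_0,\vx)&=(\tau-1)^2+2\tau\big(1-|\vx^*\bv_0|\big)\\
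&\leq\nu^2/4+3\nu\leq4\nu.\qedhere
\end{align*}
\end{proof}

\end{document}
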